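# Towards the Optimal Frequency Mask for Watermarks That Resist Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Chen, Xue and Zhang place a low-pass filter before a convolutional layer, so that some components of its filters barely move during fine-tuning and can carry a watermark. This paper determines how far that design can be improved when both the transmitted frequencies and the protected components may be chosen freely. For $K\times K$ filters on sufficiently large feature maps, we find the least possible drift of $d$ components when a fraction $\mu$ of the spectrum is transmitted, up to a factor depending only on $K$. For $3\times3$ filters, the square low-pass mask is order-optimal exactly when $d=6$ or $8$. For large kernels, we find the maximal number of stable components to second order, with the sharp constant. It is attained by a square for $\mu\le1/4$, a strip for $1/4\le\mu\le3/4$, and the complement of a square for $\mu\ge3/4$.

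## 1 Introduction

A watermark stored in the weights of a neural network is useful only if it survives further training. Tang et al. (2025) obtain such stability from the architecture. Their watermark module removes all input frequencies outside a small square and then applies a convolution. They prove that certain frequency components of the filter are invariant under gradient descent when only the zero frequency is transmitted. They also state that these components are approximately invariant for squares of radius at most two.

However, this module discards almost all of its input. The basic question is how much of the spectrum must be given up to protect a given number of components to a given accuracy. Analysing the square cannot answer it, because a lower bound has to cover curved, disconnected and irregular masks as well.

In this study, we optimize over all masks. Our contributions are as follows. (1) For every kernel size and every number of components, we find the optimal order of the drift, including logarithmic factors, and construct masks attaining it. (2) For large kernels, we find the optimal number of stable components, with the sharp constant in the second term. (3) We show that the original mask is order-optimal for the number of components it was designed to protect, but often suboptimal for smaller watermarks.

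## 2 Related Work

Bansal et al. (2022) certify watermarks against weight changes of bounded norm. Marcotte et al. (2025) classify conservation laws of gradient flow in convolutional blocks. The closest work on watermarking is that of Tang et al. (2025), who fix both the shape of the mask and the components.

Our problem is also one of spectral concentration, which goes back to Slepian (1978) for finite filters. For a fixed regular domain and a fixed threshold, two-term eigenvalue counts are due to Landau and Widom (1980) and Sobolev (2013). Kulikov and Dam Larsen (2026) treat very small thresholds for boxes, up to constant factors. Abreu and Speckbacher (2026) optimize over all sets, and show that intervals and arcs are best for the extreme eigenvalue in one dimension.

In contrast, we optimize over two-dimensional masks for many components at once, and the optimal shape changes with the parameters.

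Several of our tools are borrowed. The sublevel estimate needed for $d=1$ is classical; see Carbery et al. (1999) for this circle of results. For general $d$ we combine a stability theorem of Karpushkin (1998) with degeneration to monomials. The latter idea comes from the theory of log canonical thresholds, where complex analogues of our exponents are Tian's Grassmannian invariants (Jin and Rubinstein, 2024). For large kernels we use outer functions as in Szegő's prediction theory. The resulting isoperimetric profile is the one that Bollobás and Leader (1991) found for the grid.

## 3 Method

### 3.1 Preliminaries: measuring the drift behind a frequency mask

Let the feature map have size $M\times N$, with $2\le K\le M\le N$. Its frequencies form the grid $\Gamma=\{(2\pi u/M,2\pi v/N)\}$ in the torus $\mathbb T^2$. Write $\nu$ for the uniform probability measure on $\Gamma$, and $m$ for normalized Lebesgue measure on $\mathbb T$ or $\mathbb T^2$.

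A **mask** is a set $\Omega\subseteq\Gamma$ with $\Omega=-\Omega$. The operator $\Lambda_\Omega$ deletes all frequencies outside $\Omega$. As in Tang et al. (2025), the module computes
$$Y=W\otimes\Lambda_\Omega X+b$$
with circular padding and stride one. We consider one $K\times K$ channel $W$ of one filter.

A **component** of $W$ is a functional $\langle a,W\rangle$ with $a\in\mathbb R^{K\times K}$. Define
$$Q_a(\xi,\zeta)=\sum_{t,s=0}^{K-1}a_{ts}e^{i(t\xi+s\zeta)},\qquad \|a\|_\Omega^2=\int_\Omega|Q_a|^2\,d\nu .$$

Let $G=\partial\mathrm{Loss}/\partial Y$, and let $\widehat X$ be the DFT of $X$. By Parseval's identity, a gradient step with learning rate $\eta$ satisfies
$$|\langle a,\Delta W\rangle|=\eta\,|\langle G,\,a\otimes\Lambda_\Omega X\rangle|\le\eta\,\|G\|_2\,\|\widehat X\|_\infty\,\|a\|_\Omega .$$
Equality holds when $X$ is a unit impulse and $G$ is parallel to $a\otimes\Lambda_\Omega X$. Thus $\|a\|_\Omega$ is exactly the worst-case drift per unit of the fine-tuning budget $\sum\eta\|G\|_2\|\widehat X\|_\infty$. Without a mask, it equals the Euclidean norm $\|a\|$.

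The least drift of $d$ independent components, first for a given mask and then over all masks, is
$$\varepsilon_d(\Omega)=\min_{\dim V=d}\ \max_{a\in V,\ \|a\|=1}\|a\|_\Omega,\qquad 
\varepsilon_d^*(\mu)=\min_{\nu(\Omega)\ge\mu}\varepsilon_d(\Omega).$$
We write $\asymp_K$ for equality up to positive factors depending only on $K$.

### 3.2 Optimal masks for a fixed kernel size

Fix $1\le d<K^2$. For $\alpha\in[0,1]$, let $g_d(\alpha)$ be the $d$-th largest of the $K^2$ numbers
$$\alpha j+(1-\alpha)k,\qquad 0\le j,k<K,$$
counted with multiplicity. Put $\gamma=\max_\alpha g_d(\alpha)$, so that $\gamma\ge1/2$. Put $p=1$ if this maximum is attained on an interval of positive length, and $p=0$ otherwise.

**Theorem 3.1 (The least drift over all masks**, proven in Appendix A.1**).** *If $8K/M\le\mu\le1/2$, then*
$$\varepsilon_d^*(\mu)\asymp_K\sqrt\mu\left(\frac{\mu}{\log^p(1/\mu)}\right)^{\gamma}.$$
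*This order is attained by $d$ finite-difference components, with responses $(1-e^{i\xi})^j(1-e^{i\zeta})^k$, and a mask on which all these responses are small.*

Some condition on the resolution is necessary. The single row $\xi=0$ has $\nu=1/M$ and leaves $K(K-1)$ components exactly invariant.

For comparison, we record the standard rescaling computation for rectangles.

**Proposition 3.2 (Rectangular masks**, proven in Appendix A.2**).** *Let $\Omega$ be a product of two centred runs of grid points, each containing at least $K$ points. If they occupy fractions $\mu^\alpha$ and $\mu^{1-\alpha}$ of the two axes, then $\varepsilon_d(\Omega)\asymp_K\mu^{1/2+g_d(\alpha)}$.*

Hence such a rectangle is order-optimal as $\mu\to0$ exactly when $p=0$ and $\alpha$ maximizes $g_d$.

**The case of $3\times3$ filters.** By symmetry we may take $\alpha\le1/2$. The nine numbers are
$$2,\quad 2-\alpha,\quad 2-2\alpha,\quad 1+\alpha,\quad 1,\quad 1-\alpha,\quad 2\alpha,\quad \alpha,\quad 0.$$
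Sorting them gives Table 1.

*Table 1: Order of the drift divided by $\sqrt\mu$, for $K=3$. Here $\tau=\mu/\log(1/\mu)$.*

| $d$ | Square low-pass | Best over all masks | An optimal mask |
|---|---|---|---|
| 1 | $\mu^2$ | $\tau^2$ | hyperbolic cross $\lvert\xi\zeta\rvert\lesssim\tau$ |
| 2, 3 | $\mu^{3/2}$ | $\mu^2$ | strip |
| 4 | $\mu$ | $\mu^{4/3}$ | rectangle $\mu^{1/3}\times\mu^{2/3}$ |
| 5 | $\mu$ | $\tau$ | $\lvert\xi\zeta\rvert\lesssim\tau$ and $\zeta^2\lesssim\tau$ |
| 6 | $\mu$ | $\mu$ | square or strip |
| 7 | $\mu^{1/2}$ | $\mu^{2/3}$ | rectangle $\mu^{1/3}\times\mu^{2/3}$ |
| 8 | $\mu^{1/2}$ | $\mu^{1/2}$ | square |

### 3.3 Optimal masks for large kernels

With a large kernel, a constant fraction of the spectrum can be transmitted while the drift remains extremely small. Let $D^*(\mu,\varepsilon)$ be the largest $d$ with $\varepsilon_d^*(\mu)\le\varepsilon$, and put
$$P(\mu)=\min\{2\sqrt\mu,\ 1,\ 2\sqrt{1-\mu}\}.$$

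**Theorem 3.3 (The largest stable watermark**, proven in Appendix A.3**).** *Fix $0<\mu<1$. Let $K\to\infty$ with $M\ge K^2$. Suppose that $L=\log(1/\varepsilon^2)$ satisfies $L/\log K\to\infty$ and $L/K\to0$. Then*
$$D^*(\mu,\varepsilon)=(1-\mu)K^2-\left(\frac{P(\mu)}{\pi^2}+o(1)\right)KL\log\frac KL .$$
*This is attained by a low-pass square for $\mu\le1/4$, by a strip for $1/4\le\mu\le3/4$, and by the complement of a high-frequency square for $\mu\ge3/4$.*

The competing masks may depend arbitrarily on $K$ and $\varepsilon$, with no regularity assumed. As an example, a module can transmit 99% of the frequencies and still protect asymptotically 1% of its parameters with drift $e^{-\sqrt K}$. No mask protects a larger fraction.

### 3.4 Comparing with the low-pass watermark

Before their frequencies are rounded, the components of Tang et al. (2025) span the filters whose entries sum to zero, so $d=K^2-1$. Their default mask has nine frequencies, too few for Theorem 3.1. For this $d$, the resolution condition can be removed.

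**Proposition 3.4 (Strength and limitation of the original design**, proven in Appendix A.4**).**

1. *Let $M=N$. Every mask with at least two frequencies has $\varepsilon_{K^2-1}(\Omega)\ge c_K\nu(\Omega)$, with $c_K>0$. The centred square with zero-sum components attains this order.*
2. *If $\nu(\Omega)\ge\mu\ge8K/M$, then for every frequency $\omega_0$, the real or imaginary part of $K^{-1}Q_W(\omega_0)$ has worst-case drift at least $\mu^{5/2}/(128K)$.*

Thus changing the mask cannot improve the order of the drift at the original payload. On the other hand, individual frequency components cannot reach the accuracy of Theorem 3.3 under any mask.

## 4 Conclusion

We have determined the trade-off between transmitted spectrum, watermark size and drift, both for fixed kernels and for large kernels at a fixed transmitted fraction. The results are theoretical and concern worst-case gradient descent. They do not cover adaptive optimizers, prefilters that mix channels, or the joint limit $\mu\to0$, $K\to\infty$.

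## 5 Impact Statements

Stability under fine-tuning does not imply security against overwriting. The same quantity $\|a\|_\Omega$ bounds the change in the module's output when the filter is edited along $a$. Ownership claims should therefore not rest on these guarantees alone.

## A Proofs of the theoretical results

For a subspace $V$ with orthonormal basis $a_1,\dots,a_d$, put $F_V=(\sum_l|Q_{a_l}|^2)^{1/2}$. Then
$$\int_\Omega F_V^2\,d\nu=\sum_l\|a_l\|_\Omega^2,\qquad |Q_a|\le F_V\quad\text{for every unit }a\in V. \tag{1}$$
Both main proofs use the following comparison between the grid and the torus.

**Lemma A.1.** *Let $q$ be a real trigonometric polynomial of degree less than $K$ in each variable. For every real $y$,*
$$|\nu\{q\le y\}-m\{q\le y\}|\le2K/M.$$

*Proof.* On a line parallel to an axis, $q-y$ vanishes identically or has at most $2(K-1)$ zeros, counted with multiplicity. So $\{q\le y\}$ is the whole circle or a union of at most $K-1$ closed arcs, possibly degenerate. The grid proportion of an arc differs from its normalized length by at most $1/M$. Replace the discrete measure by the continuous one in one coordinate at a time. ∎

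### A.1 Proof of Theorem 3.1

Put $\Phi(\tau)=\tau^{1/\gamma}\log^p(2/\tau)$ for $0<\tau\le1$. For $A\subset\{0,\dots,K-1\}^2$, let $v_A(\tau)$ be the area of
$$\{(x,y)\in[0,1]^2:\ x^jy^k\le\tau\text{ for all }(j,k)\in A\}.$$

**Lemma A.2.** *If $|A|=d$, then $v_A\le C_K\Phi$. For at least one such $A$, we have $v_A\ge c_K\Phi$.*

*Proof.* It suffices to consider small $\tau$. If $(0,0)\in A$, the set is empty. Otherwise put
$$g_A(\alpha)=\min_{(j,k)\in A}\big(\alpha j+(1-\alpha)k\big),\qquad \ell=\log(1/\tau).$$
Substitute $x=e^{-r\alpha}$ and $y=e^{-r(1-\alpha)}$. The area element is $re^{-r}dr\,d\alpha$, and the condition becomes $r\,g_A(\alpha)\ge\ell$. Hence
$$v_A(\tau)=\int_0^1\Big(1+\frac{\ell}{g_A(\alpha)}\Big)e^{-\ell/g_A(\alpha)}\,d\alpha .$$

The function $g_A$ is concave and piecewise linear. Let $\gamma_A$ be its maximum. If the maximum is attained on an interval, the integral has order $\ell e^{-\ell/\gamma_A}$. Otherwise $1/g_A-1/\gamma_A$ is bounded below by a multiple of the distance to the unique maximizer, and is comparable to that distance nearby. The integral then has order $e^{-\ell/\gamma_A}$.

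Finally, $g_d=\max_{|A|=d}g_A$ is a maximum of finitely many concave functions. So $\gamma=\max_A\gamma_A$, and $g_d$ equals $\gamma$ on an interval exactly when some $g_A$ does. ∎

We use the following special case of the theorem of Karpushkin (1998), which is also stated in the introduction of Greenblatt (2009).

**Karpushkin's theorem.** *Let $S\not\equiv0$ be a real polynomial in two variables with $S(0)=0$ and $\nabla S(0)=0$. Suppose that, in some neighbourhood of $0$, the set $\{|S|\le y\}$ has area $O(y^\beta\log^p(1/y))$ as $y\to0$. Fix a degree bound. Then there are a neighbourhood $U$ of $0$ and a constant $C$ such that*
$$\operatorname{area}\big(U\cap\{|\widetilde S|\le y\}\big)\le Cy^\beta\log^p(1/y),\qquad 0<y<1/2,$$
*for all real polynomials $\widetilde S$ within the degree bound that are sufficiently close to $S$.*

**Lemma A.3.** *Every $d$-dimensional $V$ satisfies $m\{F_V\le\tau\}\le C_K\Phi(\tau)$ for $0<\tau\le1$.*

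*Proof.* The torus and the set of orthonormal $d$-frames are compact. It therefore suffices to fix a frame $(a_l)$ and a point $(\xi_0,\zeta_0)$, and to prove the bound near that point, uniformly for nearby frames.

Set $x=\tan\frac{\xi-\xi_0}2$ and $y=\tan\frac{\zeta-\zeta_0}2$. Then
$$Q_{a_l}=\frac{P_l(x,y)}{(1-ix)^{K-1}(1-iy)^{K-1}},$$
where the $P_l$ are linearly independent complex polynomials of degree less than $K$ in each variable. Near the origin, $F_V^2$ is comparable to the real polynomial $S=\sum_l|P_l|^2$. The coefficients of $S$ depend continuously on the frame. If $S(0)>0$, the local sublevel sets are empty for small $\tau$ and nearby frames. So assume $S(0)=0$.

Give $x^jy^k$ the weight $j+Kk$. These weights are distinct for $0\le j,k<K$. Gaussian elimination gives a basis of the span of the $P_l$ of the form
$$R_l=x^{j_l}y^{k_l}+\text{terms of larger weight},$$
with $d$ distinct exponents $(j_l,k_l)\ne(0,0)$. As $\lambda\to0$,
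$$S_\lambda:=\sum_l\big|\lambda^{-j_l-Kk_l}R_l(\lambda x,\lambda^Ky)\big|^2\ \longrightarrow\ \sum_lx^{2j_l}y^{2k_l}$$
coefficientwise. By Lemma A.2, the set where the limit is at most $\tau^2$ has local area $O(\Phi(\tau))$. Karpushkin's theorem gives the same bound for $S_\lambda$, for one fixed small $\lambda$.

For this $\lambda$, the functions $S_\lambda(x,y)$ and $S(\lambda x,\lambda^Ky)$ are comparable, since they are squared norms of vectors related by a fixed invertible matrix. So $\{S\le\tau^2\}$ has local area $O(\Phi(\tau))$. A second application of Karpushkin's theorem, now to $S$, makes the bound uniform over nearby frames. ∎

**Lower bound.** Let $\nu(\Omega)\ge\mu$ and $\dim V=d$. Put $\tau_0=(\mu/\log^p(1/\mu))^\gamma$ and $\tau=c\tau_0$. If $c=c(K)$ is small enough, Lemma A.3 gives $m\{F_V\le\tau\}\le\mu/4$. Lemma A.1, applied to $F_V^2$, then gives $\nu\{F_V\le\tau\}\le\mu/2$. By (1),
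$$\sum_l\|a_l\|_\Omega^2\ge\mu\tau^2/2 .$$
Therefore $\varepsilon_d(\Omega)\ge c\tau_0\sqrt{\mu/(2d)}$.

**Construction.** Since $\varepsilon_d^*\le1$, we may assume that $\mu$ is small in terms of $K$. Take $A$ with $v_A\ge c_K\Phi$. Let $V$ be spanned by the $d$ independent real filters with responses $(1-e^{i\xi})^j(1-e^{i\zeta})^k$, $(j,k)\in A$.

We have $F_V\le C_K\max_A|\xi|^j|\zeta|^k$. So for $\tau=C\tau_0$, with $C=C(K)$ large, $m\{F_V\le\tau\}\ge2\mu$. By Lemma A.1, the symmetric set $\Gamma\cap\{F_V\le\tau\}$ has $\nu$-measure at least $\mu$. Delete pairs $\pm\omega$ from it to obtain a mask with $\mu\le\nu(\Omega)\le2\mu$. By (1), every unit $a\in V$ satisfies $\|a\|_\Omega\le C\tau_0\sqrt{2\mu}$. ∎

### A.2 Proof of Proposition 3.2

Put $\delta_1=\mu^\alpha$, $\delta_2=\mu^{1-\alpha}$, $z=1-e^{i\xi}$ and $w=1-e^{i\zeta}$. Write $Q_a=\sum c_{jk}z^jw^k$, so that $\|c\|\asymp_K\|a\|$. On $\Omega$, both $z/\delta_1$ and $w/\delta_2$ are bounded by $\pi$.

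A run of $n\ge K$ grid points contains $\lfloor n/K\rfloor$ disjoint $K$-term progressions with step $\lfloor n/K\rfloor$. They cover at least half of the run. Within each progression, the values of $z/\delta_1$, or of $w/\delta_2$, are at least $2/K$ apart. Lagrange interpolation on each product of two progressions gives the lower bound in
$$\|a\|_\Omega^2\asymp_K\mu\sum_{j,k}c_{jk}^2\,\delta_1^{2j}\delta_2^{2k}.$$
The upper bound follows from boundedness. The min–max principle finishes the proof. ∎

### A.3 Proof of Theorem 3.3

For measurable $B\subseteq\mathbb T$ and $\ell>0$, define on the unit disc
$$H_B(z)=\int_B\frac{e^{i\zeta}+z}{e^{i\zeta}-z}\,dm(\zeta),\qquad h_B=e^{-\ell H_B/2}=\sum_{k\ge0}c_k(B)z^k .$$
Both $h_B$ and $1/h_B$ are bounded and analytic. Almost everywhere on the circle, $|h_B|^2$ equals $e^{-\ell}$ on $B$ and $1$ off $B$.

Let $f=\sum_{s<K}f_sz^s$. Applying Cauchy–Schwarz to the coefficients of $f=h_B\cdot(f/h_B)$ gives
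$$\max\{|f_s|^2,|f_{K-1-s}|^2\}\le\sum_{k\le s}|c_k(B)|^2\int_{\mathbb T}|f/h_B|^2\,dm . \tag{2}$$
For the second coefficient, use the reversed conjugate polynomial, which has the same modulus on the circle.

Inequality (2) limits how much of a stable subspace can lie near the edge of the kernel. The next lemma measures this loss, and the one after it shows that enough slices of any mask incur it.

**Lemma A.4.** *Fix $0<\delta<1/2$. Let $n\to\infty$ with $\ell/\log n\to\infty$ and $n/\ell\to\infty$. Uniformly over all $B$ with $\delta\le m(B)\le1-\delta$,*
$$\sum_k\min(k,n)\,|c_k(B)|^2\ge(1-o(1))\,\frac{\ell}{2\pi^2}\log\frac n\ell .$$

*Proof.* Put $r^2=1-1/n$. Since $\min(k,n)\ge n(1-r^{2k})$, the sum is at least
$$n\Big(1-m(B)-\int|h_B(re^{i\zeta})|^2dm\Big).$$

Let $I$ be an arc with $m(I)=m(B)$. The function $H_I$ maps the disc conformally onto the strip $0<\operatorname{Re}w<1$. The function $H_B$ maps into the same strip, and $H_B(0)=H_I(0)$. Hence $h_B=h_I\circ\Theta$ for an analytic self-map $\Theta$ of the disc fixing $0$. By Littlewood's subordination theorem, the mean of $|h_B|^2$ on $|z|=r$ is at most that of $|h_I|^2$. With $u(\zeta)=\operatorname{Re}H_I(re^{i\zeta})$, the sum is therefore at least
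$$n\int_{\mathbb T\setminus I}(1-e^{-\ell u})\,dm-n\int_Ie^{-\ell u}\,dm . \tag{3}$$

The function $u$ is the Poisson integral of $1_I$. On $I$ we have $u\ge1/3$ for large $n$, so the second term of (3) is $o(1)$.

The Poisson kernel at angle $\theta>0$ is at least $n^{-1}(\theta+1/n)^{-2}$. At angular distance $x$ outside an endpoint of $I$, this gives
$$u\ge\frac1{2\pi n}\Big(\frac1{x+1/n}-\frac1{2\pi\delta}\Big).$$
Put $R=n/\ell$ and restrict to $(\log R)/R\le x\le1/\log R$. Uniformly in this range, the right side is $(1-o(1))/(2\pi nx)$, and $\ell/(nx)\to0$. Thus
$$1-e^{-\ell u}\ge(1-o(1))\frac{\ell}{2\pi nx}.$$
Integrate against $dx/(2\pi)$ at both endpoints and substitute into (3). ∎

**Lemma A.5.** *Let $E\subseteq\mathbb T^2$ be measurable and $0<\delta<1/2$. Let $b_1$ be the measure of those $\xi$ whose slice $E_\xi$ has measure in $[\delta,1-\delta]$. Define $b_2$ likewise in the other direction. Then*
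$$b_1+b_2\ge P(m(E))-7\sqrt\delta .$$

*Proof.* Let $X_0$ and $X_1$ be the sets of $\xi$ whose slices have measure below $\delta$ and above $1-\delta$, respectively. Define $Y_0,Y_1$ likewise, and denote the four measures by $x_0,x_1,y_0,y_1$.

Splitting $X_0\times Y_1$ into its parts inside and outside $E$ gives $x_0y_1\le\delta(x_0+y_1)$. Hence $\min(x_0,y_1)\le2\delta$. Similarly $\min(x_1,y_0)\le2\delta$. One of the following cases therefore holds.

- If $x_0,x_1\le2\delta$, or $y_0,y_1\le2\delta$, then $b_1+b_2\ge1-4\delta$.
- If $x_1,y_1\le2\delta$, then $m(E)\le(1-x_0)(1-y_0)+2\delta\le(b_1+2\delta)(b_2+2\delta)+2\delta$. The AM–GM inequality gives $b_1+b_2\ge2\sqrt{m(E)}-7\sqrt\delta$.
- If $x_0,y_0\le2\delta$, apply the previous case to the complement of $E$. ∎

**Upper bound on $D^*$.** Let $\nu(\Omega)\ge\mu$, and suppose that $\|a\|_\Omega\le\varepsilon\|a\|$ on $V$. Put
$$E=\{F_V^2\le K^3\varepsilon^2\}\subseteq\mathbb T^2,\qquad \ell=L-4\log K .$$
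By (1) and Markov's inequality, $\nu(\Omega\setminus E)\le1/K$. Lemma A.1 then gives $m(E)\ge\mu-3/K$.

Define
$$\kappa=\int\sum_k|c_k(E_\xi)|^2dm(\xi)=1-m(E)(1-e^{-\ell}),\qquad \rho_s=\int\sum_{k>s}|c_k(E_\xi)|^2dm(\xi).$$
Define $\rho'_t$ in the same way from slices in the other direction.

For a unit $a\in V$, (1) gives
$$\iint\big|Q_a(\xi,\zeta)/h_{E_\xi}(e^{i\zeta})\big|^2\,dm\le1+e^\ell K^3\varepsilon^2=1+1/K.$$
Let $f_s(\xi)$ be the coefficient of $e^{is\zeta}$ in $Q_a$. Then $|a_{ts}|\le\int|f_s|\,dm$. Applying (2) on each slice and then Cauchy–Schwarz in $\xi$, we obtain
$$a_{ts}^2\le(1+1/K)(\kappa-\rho_s).$$
The same bound holds with $\rho_s$ replaced by $\rho_{K-1-s}$, $\rho'_t$ or $\rho'_{K-1-t}$.

The maximum of $a_{ts}^2$ over unit $a\in V$ is a diagonal entry of the orthogonal projection onto $V$. These entries sum to $\dim V$. Put $n=\lfloor K/\log(K/\ell)\rfloor$. Along the four edges of the kernel, take disjoint bands of size $n\times(K-2n)$, and use in each band the bound belonging to that edge. Elsewhere use $(1+1/K)\kappa$. This gives
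$$\dim V\le\kappa K^2+K-2(K-2n)\sum_{s<n}(\rho_s+\rho'_s). \tag{4}$$

Fix a small $\delta>0$. If $m(E)>\mu+\delta$, the first two terms of (4) already give the required bound, since $KL\log(K/L)=o(K^2)$.

Otherwise $|m(E)-\mu|\le\delta$ for large $K$, so $P(m(E))\ge P(\mu)-2\sqrt\delta$. We have $\sum_{s<n}\sum_{k>s}|c_k|^2=\sum_k\min(k,n)|c_k|^2$. Lemmas A.4 and A.5 therefore give
$$\sum_{s<n}(\rho_s+\rho_s')\ge\big(P(\mu)-9\sqrt\delta-o(1)\big)\frac{\ell}{2\pi^2}\log\frac n\ell .$$
Now $\kappa K^2\le(1-\mu)K^2+O(K)$, $n=o(K)$, and $\ell\log(n/\ell)\sim L\log(K/L)$. Substitute into (4), then let $\delta\to0$.

The construction needs a matching count in one dimension.

**Lemma A.6.** *Let $I$ be a centred arc whose measure $\sigma$ stays in a compact subset of $(0,1)$. Put $\Delta=\pi^{-2}L\log(K/L)$. There is a subspace $U\subseteq\mathbb R^K$ with*
$$\dim U\ge(1-\sigma)K-(1+o(1))\Delta$$
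*such that every polynomial $f$ with coefficient vector in $U$ satisfies $\max_I|f|\le\varepsilon\|f\|/2$.*

*Proof.* Let $\lambda_1,\dots,\lambda_K\in(0,1)$ be the eigenvalues of the real quadratic form $\int_I|f|^2dm$. Their sum is $\sigma K$. Put
$$\ell=L+3\log K,\qquad J=\pi^{-2}\log(K/\ell),\qquad \mathcal N(y)=\#\{k:\lambda_k>e^{-y}\}.$$
Then $\int_0^y\mathcal N=\sum_k\log_+(e^y\lambda_k)$. Fix $\theta\in(0,1)$. We bound this integral from both sides.

*From below.* Let $y\in[\theta\ell,\ell]$. Apply (2), with $B=I$ and parameter $y-\log K$, to the span of the eigenvectors with $\lambda_k\le e^{-y}$. Unit vectors in this span satisfy $\int|f/h_I|^2dm\le1+1/K$. Sum the diagonal entries of its projection as in (4), now with two end bands. Lemma A.4 gives, uniformly in $y$,
$$\mathcal N(y)\ge\sigma K+(1-o(1))\,yJ.$$
For the remaining range, use $\log_+(e^y\lambda)\ge y\lambda-ye^{-y}$ with $y=\theta\ell$. This inequality is clear for $\lambda\le e^{-y}$, and follows from concavity on $[e^{-y},1]$. Together these bounds give
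$$\int_0^\ell\mathcal N\ge\sigma K\ell+\Big(\frac{1-\theta^2}2-o(1)\Big)\ell^2J. \tag{5}$$

*From above.* Let $\mathcal D_K$ denote the $K\times K$ Toeplitz determinant. Since $\max(1,e^y\lambda)\le1-\lambda+e^y\lambda$, we have $\int_0^y\mathcal N\le\log\mathcal D_K(e^{y1_I})$.

For real Lipschitz $\varphi$, the strong Szegő theorem states that $\log\mathcal D_K(e^\varphi)-K\widehat\varphi_0$ increases to $\sum_{k\ge1}k|\widehat\varphi_k|^2$ (Simon, 2005, Chapters 2 and 6).

Take $y=(1+\theta)\ell$ and $w=y/K$. Let $\varphi$ be $y$ times the indicator of the centred arc of measure $\sigma+w$, averaged over a centred window of measure $w$. Then $\varphi\ge y1_I$ and $K\widehat\varphi_0=\sigma Ky+y^2$. Moreover,
$$\sum_{k\ge1}k|\widehat\varphi_k|^2=\frac{y^2}{\pi^2}\sum_{k\ge1}\frac{\sin^2(\pi k(\sigma+w))}{k}\Big(\frac{\sin\pi kw}{\pi kw}\Big)^2\le\frac{y^2}{2\pi^2}\log\frac1w+O(y^2).$$
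For the last step, split the sum at $k=1/w$, and use that the partial sums of $\sum\cos(2\pi k(\sigma+w))/k$ are bounded. The determinant is monotone in its positive symbol, so
$$\int_0^{(1+\theta)\ell}\mathcal N\le\sigma K(1+\theta)\ell+\Big(\frac{(1+\theta)^2}2+o(1)\Big)\ell^2J. \tag{6}$$

Subtract (5) from (6). Since $\mathcal N$ is nondecreasing,
$$\mathcal N(\ell)\le\sigma K+(1+\theta+o(1))\,\ell J.$$
Here $\theta$ is arbitrary and $\ell J\sim\Delta$. So the span $U$ of the eigenvectors with $\lambda_k\le e^{-\ell}$ has the required dimension.

Finally, for real coefficients, $|f(e^{i\xi})|^2$ is a nonnegative polynomial in $\cos\xi$ of degree less than $K$. By the Markov brothers' inequality, it is at least half of its maximum over $I$ on an interval of length $c_\sigma/K^2$. For $f\in U$ and large $K$, this gives
$$\max_I|f|^2\le C_\sigma K^2e^{-\ell}\|f\|^2\le\varepsilon^2\|f\|^2/4.\qquad∎$$

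**Lower bound on $D^*$.** Take $U$ from Lemma A.6 and put $u=\dim U$. By Parseval's identity in the second variable, every $a\in U\otimes\mathbb R^K$ has drift at most $\varepsilon\|a\|/2$ behind the mask $\Gamma\cap(I\times\mathbb T)$. The transposed statement also holds. By the triangle inequality, each of the following choices satisfies $\|a\|_\Omega\le\varepsilon\|a\|$ on $V$.

| Mask, intersected with $\Gamma$ | $\sigma-1/M$ | $V$ | $\dim V$ |
|---|---|---|---|
| $I\times I$ | $\sqrt\mu$ | $(U\otimes\mathbb R^K)\oplus(U^\perp\otimes U)$ | $K^2-(K-u)^2$ |
| $I\times\mathbb T$ | $\mu$ | $U\otimes\mathbb R^K$ | $Ku$ |
| $(I\times\mathbb T)\cup(\mathbb T\times I)$ | $1-\sqrt{1-\mu}$ | $U\otimes U$ | $u^2$ |

The grid proportion of $I$ is at least $\sigma-1/M$, so each mask has $\nu(\Omega)\ge\mu$. Since $\Delta=o(K)$, the three dimensions are at least
$$(1-\mu)K^2-(c+o(1))K\Delta,$$
with $c=2\sqrt\mu$, $1$ and $2\sqrt{1-\mu}$, respectively. The smallest of these is $P(\mu)$. ∎

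### A.4 Proof of Proposition 3.4

*Part 1.* A subspace of codimension one contains a unit filter with response $x+ye^{i\xi}$. Its squared modulus is
$$1+2xy\cos\xi\ge\sin^2\frac{\xi-\xi_0}2,$$
where $\xi_0=0$ if $xy\le0$, and $\xi_0=\pi$ otherwise. The subspace also contains such a filter in the variable $\zeta$. The two squared responses sum to at least $\pi^{-2}\operatorname{dist}(\omega,(\xi_0,\zeta_0))^2$.

Among $n\ge2$ distinct grid points, at least half lie at distance at least $c\sqrt n/M$ from any given point, where $c>0$ is absolute. With $n=\nu(\Omega)M^2$, one of the two filters therefore has drift at least $c'\nu(\Omega)$.

Conversely, a zero-sum unit filter has $Q_a(0,0)=0$. So $|Q_a|\le C_K\sqrt{\nu(\Omega)}$ on a centred square, and $\|a\|_\Omega\le C_K\nu(\Omega)$.

*Part 2.* Up to a translation of the frequencies, the complex component $K^{-1}Q_W(\omega_0)$ has a response of modulus
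$$\frac1K\left|\frac{\sin(K\xi/2)\sin(K\zeta/2)}{\sin(\xi/2)\sin(\zeta/2)}\right|\ge\frac{|\sin(K\xi/2)\sin(K\zeta/2)|}K .$$
The set $|\sin(K\xi/2)|\le\mu/8$ consists of $K$ arcs of total measure at most $\mu/8$. Its grid proportion is therefore at most $\mu/8+K/M\le\mu/4$, and likewise for $\zeta$.

Hence the response is at least $\mu^2/(64K)$ on a subset of $\Omega$ of measure at least $\mu/2$. Since $\Omega=-\Omega$, the integral of the squared response over $\Omega$ is the sum of the squared drifts of the real and imaginary parts. One of these drifts is at least $\mu^{5/2}/(128K)$. ∎
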